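# Almost Read-Once CNFs and DNFs with Exactly $k$ Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reductions from weighted to unweighted model counting replace each weight by a formula with a prescribed number $k$ of solutions. Chandran, Gajjala and Meel studied how many terms or clauses such a formula needs. We study its total length: *how many literals does a CNF or DNF with exactly $k$ solutions need?*

We prove that $\log k+O(\log k/\log\log k)$ literals suffice, both for monotone CNFs and for monotone DNFs. For almost all $k$, the second-order term is optimal up to a constant factor, even if negations are allowed. For every sufficiently large $k$, the CNF can also be chosen so that no variable occurs more than twice. It follows that only finitely many positive integers fail to be the number of edge covers of a simple bipartite graph.

## 1 Introduction

Counting the solutions of a CNF or DNF is a basic #P-complete problem [11], and many inference tasks reduce to its weighted version. Chakraborty, Fried, Meel and Vardi [3] showed how to remove the weights by substituting formulas with a prescribed number of solutions. Their formula for $k$, written as a CNF or DNF, has $O(\log k)$ clauses or terms and $O(\log^2k)$ literals. Chandran, Gajjala and Meel [5] lowered the number of terms to $O(\sqrt{\log k}\log\log k)$, using monotone formulas.

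A formula with few terms can still be long. We consider the number of literals, which measures the size of the instance given to the counter.

**Definition 1.1.** The *length* of a CNF or DNF is its number of literal occurrences. We write $\lambda_{\mathrm{CNF}}(k)$ and $\lambda_{\mathrm{DNF}}(k)$ for the least length of a CNF, respectively a DNF, with exactly $k$ solutions.

If $k$ is odd, every variable must occur, so the length is at least $\log k$. Applying Tseitin's encoding [10] to the formulas of [3] gives a CNF with negations whose length is a constant multiple of $\log k$. We show that the trivial lower bound is asymptotically correct, and we find the order of the next term.

**Theorem 1.2 (Main Result).** *Let $\lambda$ be $\lambda_{\mathrm{CNF}}$ or $\lambda_{\mathrm{DNF}}$. For every $k\ge4$,*
$$\lambda(k)\le\log k+O\!\left(\frac{\log k}{\log\log k}\right),$$
*and monotone formulas achieve this bound. For every fixed $\varepsilon>0$, all $k$ outside a set of density zero satisfy*
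$$\lambda(k)\ge\log k+(1-\varepsilon)\frac{\log k}{\log\log k}.$$

For CNFs we can minimize the number of occurrences per variable at the same time.

**Theorem 1.3.** *Every sufficiently large $k$ is the number of solutions of a monotone CNF of length $\log k+O(\log k/\log\log k)$ in which each variable occurs at most twice.*

One occurrence is not enough. The count is then a product of twos and numbers $2^e-1$, which excludes every prime congruent to $1$ modulo $4$.

Our construction also settles a question about graphs, whose history is given in Section 2.3.

**Corollary 1.4.** *Every sufficiently large integer is the number of edge covers of a connected simple bipartite graph.*

From [5] we take the idea of storing digits in the cells of a grid and reading them through inclusion–exclusion. In our construction, nearly all variables occur once, inside long clauses that supply coprime moduli. Short clauses delete chosen summands of the inclusion–exclusion formula, and each deletion stores $\Theta(\log\log k)$ bits. This produces the count $k$, provided that its leading digits and one congruence are already correct. Smaller copies of the construction arrange both conditions.

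**Organization:** Section 2 introduces gadgets and relates them to edge covers. The lower bound is proved in Section 3 and the upper bounds in Section 4. Section 5 lists open problems.

## 2 Connection to Edge Covers of Graphs

### 2.1 Notation

Logarithms are to base $2$, and $[x,y]$ denotes an interval of integers. As in [5], a formula may have variables that do not occur in it. We identify a monotone clause with its set of variables. Throughout,
$$b=2\cdot3\cdot5\cdot7\cdot31<2^{13}.$$
A positive rational is *smooth* if it is a product of integer powers of these five primes. We use the identity $\gcd(2^e-1,2^f-1)=2^{\gcd(e,f)}-1$.

### 2.2 Problem Definition

**Definition 2.1.** Consider a list of monotone clauses in which every variable occurs once or twice. Variables that occur twice are *shared*. The *clause graph* has a vertex for each clause and an edge for each shared variable.

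A *gadget* is such a list whose clause graph is simple, connected and bipartite, with one distinguished clause called the *root*. The root may be empty. The *size* of a gadget is its number of variables.

**Definition 2.2.** The *signature* of a gadget is $(u,v)$. Here $u$ counts the assignments that satisfy all clauses other than the root, and $v$ counts those among them that falsify the root.

A gadget of size $m$ has $0\le v\le u\le2^m$. Read as a CNF, it has $u-v$ solutions, and its length is $m$ plus the number of shared variables. Our task is to achieve $u-v=k$ with size close to $\log k$ and few shared variables.

### 2.3 Combinatorial Background

An *edge cover* of a graph is a set of edges meeting every vertex. Counting edge covers is a standard form of model counting with two occurrences per variable [2, 8].

The possible counts have been studied in metric geometry. Blackburn, Lund, Schlicker, Sigmon and Zupan [1] considered the number of compact sets at a given location between two compact sets in the Hausdorff metric. They found that this number is never $19$. Honigs [7] showed that the problem is equivalent to counting edge covers of simple bipartite graphs, and excluded $37$. Ovsyannikov [9] excluded $41$, $59$ and $67$. To our knowledge, it was open whether the list of exceptions is finite. Corollary 1.4 shows that it is.

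### 2.4 Connection between Edge Covers and Monotone CNFs

**Observation 2.3.** *If a gadget has signature $(u,v)$, then some connected simple bipartite graph has exactly $u-v$ edge covers.*

*Proof.* Start with the clause graph. For each variable occurring only in a clause $C$, attach a new path with two edges at $C$. Its outer edge lies in every cover, and its inner edge represents the variable. The edge covers now correspond to the solutions of the CNF. ∎

## 3 Proof of Lower Bound

**Lemma 3.1.** *Fix $0<\varepsilon<1$. Only $o(2^n)$ integers $k\in[2^{n-1},2^n-1]$ are the number of solutions of a CNF or DNF of length at most $n+(1-\varepsilon)n/\log n$.*

*Proof.* Discard the $O(2^n/n)$ multiples of $2^{\lceil\log n\rceil}$. A formula for any remaining $k$ has no empty clause or term, and has at most $\log n$ unused variables. Hence at least $n-1-\log n$ variables occur in it. Its length exceeds the number of occurring variables by some
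$$e\le(1-\varepsilon+o(1))\,n/\log n.$$
The variables that occur more than once have $g\le2e$ occurrences in total.

List these $g$ occurrences clause by clause, or term by term. The count is determined by the type of formula, the number of unused variables, the values $e,g$, and the following data.

- The signs of the listed occurrences and the clause boundaries in the list. There are at most $4^g$ choices.
- The set of listed occurrences that repeat an earlier variable, and the variable each one repeats. There are at most $2^gg^e$ choices.
- The number of further variables in each listed clause. There are at most $\binom{2n+g}{g}=2^{o(n)}$ choices.
- The sizes of the unlisted clauses. They partition an integer at most $2n$, giving $2^{O(\sqrt n)}$ choices.

The sign of a variable that occurs once does not affect the count. So there are at most $2^{(1-\varepsilon+o(1))n}$ possible counts. ∎

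This proves the lower bound in Theorem 1.2.

## 4 Proof of Upper Bound

### 4.1 Technical Preliminaries

We need a weak form of Legendre's sieve, proved in Appendix A.1.

**Observation 4.1.** *There is an absolute constant $c_0$ such that, for every integer $R\ge1$, any $\lceil c_0R^{1/10}\rceil$ consecutive terms of an integer arithmetic progression with difference coprime to $R$ include a term coprime to $R$.*

### 4.2 Fundamental Operations: Gluing and Extending

**Lemma 4.2 (Gluing lemma).** *Gadgets with signatures $(u,v)$ and $(u',v')$ yield a gadget with signature $(uu',vv')$. Sizes add, and so do the numbers of shared variables.*

*Proof.* Place the gadgets on disjoint variables and replace their roots by the union of the roots. This identifies one vertex of each clause graph. ∎

**Lemma 4.3 (Extension lemma).** *The set of signatures is closed under the linear maps*
$$P(u,v)=(2u-v,\ u-v),\qquad S_c(u,v)=(3^cu-v,\ u)\quad(c=1,2).$$
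*Applying $P$ adds one variable.*

*Proof.* For $P$, add a new variable $x$ to the old root and make $\{x\}$ the new root. The non-root clauses have $u$ solutions with $x$ true and $u-v$ with $x$ false.

For $S_c$, add new variables $x_1,\dots,x_c$ to the old root, add the clauses $x_i\lor y_i$, and make $\{y_1,\dots,y_c\}$ the new root. Ignoring both roots gives $3^cu$ assignments, of which $v$ falsify the old root. If all $y_i$ are false, then all $x_i$ are true, leaving $u$ assignments. ∎

Products of unimodular matrices have been used to prescribe other counts, for example numbers of spanning trees [4]. We use them only to prescribe residues.

**Lemma 4.4.** *Suppose that $6\mid D$ and $\gcd(\alpha,\beta,D)=1$. Then some signature satisfies $(u,v)\equiv(\alpha,\beta)\pmod D$, $\gcd(u,v)=1$ and $u>v\ge1$.*

*Proof.* An empty root alone has signature $(1,1)$. The maps $P,S_1,S_2$ have determinant $\pm1$. They therefore preserve coprimality, and their products form a group modulo $D$. We show that this group moves $(\alpha,\beta)$ to $(1,1)$.

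The map $P$ permutes the nonzero vectors in a single cycle modulo $2$, and also modulo $3$. The cycle lengths $3$ and $8$ are coprime, so we can reach a vector $(u,v)\equiv(1,1)\pmod 6$. Next,
$$S_2S_1^{-1}(u,v)=(u+6v,v),\qquad S_1^{-1}S_2(u,v)=(u,v-6u).$$
Add $6cu$ to $v$, where $c$ is the product of the primes dividing $D$ but not $v$. This makes $v$ invertible modulo $D$. Adding a multiple of $6v$ then makes $u\equiv1$, and adding a multiple of $6u$ makes $v\equiv1$.

The required residues are thus attained by a coprime signature. To ensure $u>v\ge1$, apply a positive power of $S_1$ that is the identity modulo $D$. ∎

### 4.3 Simple Approximate Construction

The next lemma meets a congruence and a size requirement of fixed precision. It is important that the primes involved do not depend on that precision.

**Lemma 4.5.** *There is a positive integer $H$ with the following property. For every integer $t\ge2$ and every $0<\varepsilon\le1/2$ there is an $x_0$ such that, for all integers $A,B$ coprime to $b$, all integers $k$ and all real $x\ge x_0$, some gadget of size $O(\log x)$ satisfies*
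$$Au-Bv\equiv k\pmod{b^t},\qquad |u-x|+v\le\varepsilon u,\qquad\gcd(u,bv)=1,$$
*and every prime factor of $uv$ divides $H$.*

*Proof.* For each residue $r$ modulo $b^2$, use Lemma 4.4 to fix gadgets $G_0,G_1,G_2$ with signatures $(\alpha_i,\beta_i)$, in this order. We require
$$(\alpha_0,\beta_0)\equiv(1,r)\pmod{b^2},\qquad(\alpha_i,\beta_i)\equiv(1+b^2,1)\pmod{b^3}\quad(i=1,2).$$
For $i=1,2$ we also require $(\alpha_i,\beta_i)\equiv(1,1)$ modulo every prime that divides an earlier entry but not $b$. The six entries are then pairwise coprime. Let $H$ be the product of all entries over all $r$.

Choose $r$ with $A-Br\equiv k\pmod{b^2}$, and put $f(n)=A\alpha_0\alpha_1^n-B\beta_0\beta_1^n$. Induction on $i$ gives $\alpha_1^{b^i}\equiv1+b^{i+2}$ and $\beta_1^{b^i}\equiv1$ modulo $b^{i+3}$, and likewise for $\alpha_2,\beta_2$. Hence
$$f(n+cb^i)\equiv f(n)+cAb^{i+2}\pmod{b^{i+3}}.$$
Starting from $f(0)\equiv k\pmod{b^2}$, we can choose the base-$b$ digits of $n$ successively. This gives $n<b^t$ with $f(n)\equiv k\pmod{b^t}$.

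Glue $G_0$ to $n+ib^t$ copies of $G_1$ and $jb^t$ copies of $G_2$. The arithmetic conditions hold for all $i,j\ge0$. Since $\log\alpha_1/\log\alpha_2$ is irrational, the gaps between consecutive numbers $i\log\alpha_1+j\log\alpha_2$ tend to zero. We can therefore arrange $u/x\to1$ as $x\to\infty$, uniformly over the finitely many pairs $(r,n)$. The number of copies is $\Theta(\log x)$. Also $v/u\to0$, because $\beta_1<\alpha_1$ and $\beta_2<\alpha_2$. ∎

### 4.4 Exact Construction

Our main technical result realizes every point of a large box in a lattice coset. It is proved in Section 4.6.

**Theorem 4.6.** *There is a constant $C_1$ such that the following holds for all sufficiently large $m$, with $t=t(m)=\lceil C_1m/\log m\rceil$. There is a* centre *$(\bar u,\bar v)$, with both entries coprime to $b$, such that every integer pair with*
$$(u,v)\equiv(\bar u,\bar v)\pmod{b^t},\qquad|u-\bar u|,\ |v-\bar v|\le2^{m-t}$$
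*is the signature of a gadget of size exactly $m$ with at most $t$ shared variables.*

Since signatures are nonnegative, the centre satisfies
$$\bar u\ge2^{m-t}-b^t.\tag{1}$$

**Lemma 4.7.** *There is a constant $C\ge2$ such that, for every sufficiently large $N$, some integer $A$ with $2^{N-CN/\log N}\le A\le2^N$ has the following property. Every integer $k$ with $CA\le k\le2^{N/4}A$ is the number of solutions of a gadget with*

- *size between $N$ and $N+C\log(k/A)$, and*
- *at most $CN/\log N+C\log(k/A)$ shared variables.*

*Proof.* Fix a large constant $N^*$. Starting at $N$, apply the map $x\mapsto100\,t(x)$ until the value is at most $N^*$. List the values as $N_1<\dots<N_\ell=N$. Put $N_0=0$, $m_j=N_j-N_{j-1}$ and $t_j=t(m_j)$.

If $N^*$ is large enough, all $m_j$ are large and $m_j\ge0.99N_j$. Moreover, for $j<\ell$,
$$t_j\le t_{j+1}\le m_j/99,\qquad b^{t_{j+1}}\le2^{m_j/7},\qquad\lceil c_0(H2^{N_j})^{1/10}\rceil\le2^{m_j/7}.\tag{2}$$

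Let $(\bar u_j,\bar v_j)$ be the centre for size $m_j$. Put $A=\prod_j\bar u_j$ and $B=\prod_j\bar v_j\le A$. Then $A\le2^N$, and (1) for $\bar u_\ell$ gives the lower bound on $A$.

Apply Lemma 4.5 with $t=t_1$, $\varepsilon=2^{-t_1-2}$ and $x=k/A$, obtaining $(u_0,v_0)$. This is permitted for a large enough constant $C$, because $t_1$ is bounded.

Initially set $(u_j,v_j)=(\bar u_j,\bar v_j)$ for $j\ge1$. We revise these pairs in increasing order of $j$. Write $Z=\prod_{i=0}^\ell u_i-\prod_{i=0}^\ell v_i$ for the current count. Before stage $j$ we maintain:

(a) $Z\equiv k\pmod{b^{t_j}}$;

(b) $|Z-k|\le2^{-t_j-2}\prod_{i=0}^\ell u_i$;

(c) $U=\prod_{i<j}u_i$ is coprime to $b$ and to $V=\prod_{i<j}v_i$.

For $j=1$ these follow from the choice of $(u_0,v_0)$.

*Stage $j<\ell$.* Put $A_j=\prod_{i\ne j}u_i$ and $B_j=\prod_{i\ne j}v_i$. Then $B_j\le A_j$, and $A_j$ is coprime to $b$.

The product of the distinct primes dividing $U$ is at most $H2^{N_j}$. By Observation 4.1 and (2), we can choose $v_j\equiv\bar v_j\pmod{b^{t_j}}$ coprime to $U$, with $|v_j-\bar v_j|\le2^{m_j/3}$. The pair $(\bar u_j,v_j)$ is a signature, so $0<v_j\le2^{m_j}$.

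Let $u^*=(k+B_jv_j)/A_j$. By (b),
$$|u^*-\bar u_j|\le2^{m_j-t_j-2}+2^{m_j/3}.$$
Consider the integers $u_j$ satisfying
$$A_ju_j\equiv k+B_jv_j\pmod{b^{t_{j+1}}}.$$
By (a), they are congruent to $\bar u_j$ modulo $b^{t_j}$, and hence coprime to $b$. Apply Observation 4.1 to the primes that divide $Vv_j$ but not $b$. Their product is at most $H2^{N_j}$, so we find such a $u_j$ coprime to $Vv_j$ with $|u_j-u^*|\le2^{m_j/3}$.

Now $|u_j-\bar u_j|\le2^{m_j-t_j-1}$, so Theorem 4.6 realizes $(u_j,v_j)$. Conditions (a) and (c) hold for $j+1$ by construction. By (1) and (2), $u_j\ge2^{m_j-t_j-2}$. The new count therefore satisfies
$$\frac{|Z-k|}{\prod_iu_i}=\frac{|u_j-u^*|}{u_j}\le2^{-2m_j/3+t_j+2}\le2^{-t_{j+1}-2},$$
which is (b).

*Stage $\ell$.* By (a) and (c), there are integers $x,y$ with
$$Ux-Vy=(k-Z)/b^{t_\ell},\qquad0\le y<U.$$
Set $(u_\ell,v_\ell)=(\bar u_\ell,\bar v_\ell)+b^{t_\ell}(x,y)$. This makes the count exactly $k$.

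Since $U\le2^{N/4+1+N_{\ell-1}}$, we have $b^{t_\ell}U\le2^{m_\ell/3}$ for large $N$. By (b), each coordinate has moved by at most $2^{m_\ell-t_\ell-2}+2^{m_\ell/3}$. So Theorem 4.6 realizes this pair too.

Finally, glue the $\ell+1$ gadgets. The total size is $N$ plus the size of gadget $0$, which is $O(\log(k/A))$. The number of shared variables is at most $t_\ell+N_{\ell-1}+O(\log(k/A))$. ∎

*Proof of Theorem 1.3 and Corollary 1.4.* Apply Lemma 4.7 with $N=\lfloor\log(k/C)\rfloor$. Then $k\ge CA$ and $\log(k/A)=O(N/\log N)$. The resulting gadget is the required CNF, and Observation 2.3 gives the graph. ∎

### 4.5 From CNFs to DNFs

Exchanging $\land$ and $\lor$ turns a monotone CNF with $k$ solutions on $n$ variables into a monotone DNF with $2^n-k$ solutions. We therefore need to prescribe the number of variables exactly. In this subsection, variables may occur more than twice.

Every integer in $[0,2^n]$ is the size of an up-set in the $n$-cube, and hence the count of a monotone CNF on $n$ variables. We allow the empty clause to express the count $0$.

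**Observation 4.8.** *Let $F_1,\dots,F_r$ be monotone CNFs on the same $n$ variables, with $k_1,\dots,k_r$ solutions. Adding one literal to each clause, together with $\binom r2$ clauses of size two, gives a monotone CNF on $n+r$ variables with $2^n+\sum_ik_i$ solutions.*

*Proof.* Add a new variable $y_i$ to each clause of $F_i$, and add all clauses $y_i\lor y_j$ with $i<j$. In a solution, either all $y_i$ are true, or exactly one $y_i$ is false and $F_i$ holds. ∎

**Lemma 4.9.** *For $n\ge2$, every integer $0\le k<2^{n-1}$ is the number of solutions of a monotone CNF on exactly $n$ variables of length at most $n+O(n/\log n)$.*

*Proof.* Let $T(n)$ be the greatest length needed for such an instance on at most $n$ variables, and let $n$ be large. If $k<3\cdot2^{n-4}$, use $n-1$ variables and a new unit clause. This costs at most $T(n-1)+1$.

Otherwise, write $k=2^{n'}+k^*+k_3$ with $2^{n'-1}\le k^*<2^{n'}$, as follows.

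- If $k\ge3\cdot2^{n-3}$, take $n'=n-2$ and $k_3=0$.
- If not, take $n'=n-3$ and a suitable $k_3\in\{0,2^{n'-1},2^{n'}\}$.

By Observation 4.8 with $r=n-n'$, it suffices to write $k^*=k_1+k_2$ and realize both summands on $n'$ variables.

Apply Lemma 4.7 with $N=n'-\lceil C\log(C+1)\rceil-2$, and put $a=\lfloor\log A\rfloor-1$. Choose $k'\equiv k^*\pmod{2^a}$ with $CA\le k'\le(C+1)A$. Its gadget has $N'\in[N,n'-2]$ variables and length at most $n+O(n/\log n)$. It has $O(n/\log n)$ clauses, because its clause graph is connected.

Since $k'\le2^{N'}$, the number $k^*-2^{N'}-k'$ is a nonnegative multiple of $2^a$. Write it as $k_1+2^ak''$, where $k_1$ is a multiple of $2^{N'-1}$ and $0\le k''<2^{N'-a-1}$.

A formula for $k_1$ needs to mention only $n'-N'+1=O(1)$ variables. The count $2^ak''$ is realized on $N'$ variables with length at most $T(N'-a)$, and $N'-a=O(n/\log n)$. Observation 4.8 with $r=n'-N'$, applied to the counts $k',2^ak'',0,\dots,0$, realizes $k_2=2^{N'}+k'+2^ak''$.

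Each clause gains at most two literals in total. For some constant $C'$ we obtain
$$T(n)\le\max\Big\{T(n-1)+1,\ \ n+\frac{C'n}{\log n}+3T\Big(\Big\lfloor\frac{C'n}{\log n}\Big\rfloor\Big)\Big\}.$$
Induction gives $T(n)=O(n)$. Substituting this back gives $T(n)\le n+O(n/\log n)$. ∎

*Proof of the upper bound in Theorem 1.2.* For CNFs, use Theorem 1.3 and absorb the finitely many remaining $k$ into the constant. For DNFs, put $n=\lceil\log k\rceil$, apply Lemma 4.9 to $2^n-k$, and exchange $\land$ and $\lor$. ∎

### 4.6 Proof of Theorem 4.6

Our gadgets have two kinds of clauses, *terminals* and *links*. The terminals start empty, and one of them, $\rho$, is the root. A *private* variable of a terminal occurs nowhere else.

Let $S$ be a nonempty set of at most $e$ terminals. Adding an *$e$-link on $S$* means adding a clause of $e$ new variables and inserting a different one of them into each terminal of $S$. The clause graph is then always simple and bipartite.

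For a set $J$ of terminals, let $W(J)$ count the assignments that satisfy all links and falsify all terminals in $J$. Distinct links have disjoint variables. Thus $W(J)$ is the product of

- a factor $2^{e-|S\cap J|}-1$ for each $e$-link on a set $S$, and
- a factor $2$ for each private variable of a terminal outside $J$.

By inclusion–exclusion, the signature is
$$u=\sum_{J\not\ni\rho}(-1)^{|J|}W(J),\qquad v=\sum_{J\ni\rho}(-1)^{|J|-1}W(J).\tag{3}$$

**Parameters.** Put
$$q=\lceil m^{1/5}\rceil,\qquad h=\lfloor(\log m)/20\rfloor,\qquad Q=2^h,\qquad E=hq^3/4.$$
Let $e_1<e_2<\cdots$ be the primes between $E$ and $2E$. By Chebyshev's estimate there are $\Omega(m^{3/5})$ of them, so their sum exceeds $m$. Choose $L$ maximal with
$$e_1+\dots+e_L\le m-C_0m/\log m,$$
where the constant $C_0$ is fixed below. For large $m$ we have $q\le L\le m/E$, and
$$M:=\prod_{i=1}^L(2^{e_i}-1)=2^{m-O(m/\log m)}.$$
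The factors of $M$ are pairwise coprime. They are also coprime to $b$, since $b/2$ divides $2^{60}-1$. Put $\theta_0=1$ and $\theta_i=(2^{e_i-1}-1)/(2^{e_i}-1)$ for $i\in[1,L]$.

**Terminals.** There is a *hub* $s_d$ for every $d=(d_1,d_2)\in\mathcal D=[0,3Q-1]^2$, and one spare hub $s_\infty$. The other terminals are *ordinary* and form five classes:

- $T_1$, numbered $0,\dots,L$;
- $T_2,T_3,T_4$, each numbered $0,\dots,q-1$;
- $T_5=\{\rho,y_1,\dots,y_{3Q},y'_1,\dots,y'_{3Q}\}$.

For $d\in\mathcal D$, let $Y_d=\{y_1,\dots,y_{d_1},y'_1,\dots,y'_{d_2}\}$.

An *address* consists of one terminal from each of $T_1,\dots,T_4$. If their numbers are $i,j_0,j_1,j_2$, we denote the address by $(i,j)$, where $j=j_0+qj_1+q^2j_2$. There are $(L+1)q^3=O(m/\log m)$ addresses.

Below, $I$ ranges over the subsets of addresses, and $\nu_I$ is the number of addresses containing $I$. Put $r_I=\lceil6\nu_I/Q^2\rceil$ if $|I|<4$, and $r_I=0$ if $|I|=4$.

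**Data.** We store an arbitrary pair $\delta_a\in[0,Q-1]^2$ at every address $a$. The next observation spreads these data evenly over the hubs. Its proof is in Appendix A.2.

**Observation 4.10.** *For any data there is a set $X$ of pairs $(a,d)$, with $a$ an address and $d\in\mathcal D$, such that:*

1. *each address $a$ lies in exactly two pairs $(a,d),(a,d')$, and $d+d'=\delta_a+(2Q,2Q)$;*
2. *the numbers $n_{I,d}=|\{a\supseteq I:(a,d)\in X\}|$ satisfy $n_{I,d}\le r_I$ whenever $|I|<4$.*

**Links and private variables.** We add five groups. Only the last depends on the data.

1. *Conflicts.* Add a $3$-link on every set of two hubs and one ordinary terminal. Add a $3$-link on every set of one hub and two terminals of the same class, unless those two are $\rho$ and some $y'_i$.
2. *Anchors.* For each hub $s$, add a $3$-link and a $5$-link on $\{s\}$. Give each ordinary terminal $\tau$ one private variable, and add a $5$-link on $\{s_\infty,\tau\}$.
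3. *Weights.* For $i\in[1,L]$, add an $e_i$-link on terminal $i$ of $T_1$. For $c=0,1,2$, give terminal $j$ of $T_{c+2}$ a further $hq^cj$ private variables.
4. *Digits.* Consider each $d\in\mathcal D$ and $\tau\in T_5\setminus\{\rho\}$. If $\tau\in Y_d$, add a $3$-link on $\{s_d,\tau\}$. Otherwise add $3$-links on $\{s_d\}$ and on $\{s_\infty,\tau\}$.
5. *Deletions.* For each $I$ and each $d\in\mathcal D$, add $x_{I,d}$ separate $5$-links on $I\cup\{s_d\}$, where
$$x_{I,d}=r_I+(-1)^{|I|}n_{I,d}\ge0.$$

The alternating correction in group 5 is a standard device from the theory of signed designs [6].

The sum $x_I=\sum_dx_{I,d}=9Q^2r_I+2(-1)^{|I|}\nu_I$ does not depend on the data, so neither does the size. For $|I|<4$ we have $\nu_I\ge q\ge Q^2$. Hence $x_I=O(\nu_I)$ for all $I$, and group 5 has $O(m/\log m)$ links. Apart from the $e_i$-links, groups 1–4 use
$$O(Q^4L+Q^2L^2+hq^4)=O(m^{0.9})$$
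variables.

The constants in these bounds do not depend on $C_0$. We fix $C_0$ so that the total size is below $m$, and give $\rho$ enough further private variables to make it exactly $m-1$. The conflicts make the clause graph connected. We have thus built a gadget with $O(m/\log m)$ shared variables.

Call $J$ *deleted* if it contains $a\cup\{s_d\}$ for some $(a,d)\in X$.

**Lemma 4.11.** *There is a function $W^*$, independent of the data, such that $W(J)=0$ if $J$ is deleted and $W(J)=W^*(J)$ otherwise.*

*Proof.* If $(a,d)\in X$, there is a $5$-link on the five terminals $a\cup\{s_d\}$. So every deleted set has weight zero.

Put $\psi(i)=(2^{4-i}-1)/(2^{5-i}-1)$. With the convention $0^0=1$, group 5 contributes the factor
$$\prod_I(2^{5-|I\cap J|}-1)^{x_I}\prod_{d\in\mathcal D:\,s_d\in J}\ \prod_I\psi(|I\cap J|)^{x_{I,d}}$$
to $W(J)$. Define $W^*(J)$ by replacing each exponent $x_{I,d}$ here by $r_I$, keeping all other factors.

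Suppose that $J$ is not deleted. Then $W(J)$ equals $W^*(J)$ times
$$\prod_{(a,d)\in X:\,s_d\in J}\ \prod_{I\subseteq a}\psi(|I\cap J|)^{(-1)^{|I|}}.$$
Each address $a$ in this product contains a terminal $\tau\notin J$. So all its factors are nonzero, and they cancel in the pairs $I$, $I\cup\{\tau\}$ with $\tau\notin I$. ∎

**Lemma 4.12.** *There are a signature $(u^\circ,v^\circ)$ and smooth integers $\gamma_1,\gamma_2,\gamma_3\le2^m/M$ such that, for all $z_1,z_2\in[-M,M]$, suitable data give the signature*
$$(u^\circ+\gamma_1z_1+\gamma_2z_2,\ \ v^\circ+\gamma_3z_2).$$

*Proof.* By the conflicts, a deleted set with $W^*(J)\ne0$ has the form $J=a\cup\{s_d\}\cup K$ for a unique $(a,d)\in X$. Here $K$ has one of five types:
$$\emptyset,\qquad\{\rho\},\qquad\{y_l\},\qquad\{y'_l\},\qquad\{\rho,y'_l\}.$$
We claim that, for $a=(i,j)$,
$$W^*(J)=\Lambda_K\,M\theta_i\,Q^{-j}\,(7/9)^{|K\cap Y_d|},\tag{4}$$
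where $\Lambda_K$ is smooth and depends only on the type of $K$.

The contributions of groups 1, 2 and 5 to $W^*$ are invariant under permutations within each of $T_1,\dots,T_4$, among the hubs $s_d$ with $d\in\mathcal D$, among the $y_l$, and among the $y'_l$. On the sets $J$ considered here, they are products of integer powers of $2,3,7,15,31$. Group 3 contributes $M\theta_iQ^{-j}$ times a fixed power of two. The padding of $\rho$ contributes a power of two determined by the type of $K$.

In group 4, compare each factor with its value at $J=\emptyset$. The links for a pair $(d',\tau)$ contribute the ratio $(3/7)^{|J\cap\{s_{d'},\tau\}|}$, with one exception. If both terminals lie in $J$ and $\tau\in Y_{d'}$, the ratio is $1/7=(3/7)^2(7/9)$. This proves (4).

By Lemma 4.11, we can evaluate (3) by starting with $W^*$ and removing the deleted sets. The pair $(a,d)$ changes $u$ and $v$, respectively, by $M\theta_iQ^{-j}$ times
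$$\Lambda_\emptyset-\Lambda_y\big(3Q-\tfrac29d_1\big)-\Lambda_{y'}\big(3Q-\tfrac29d_2\big)
\qquad\text{and}\qquad
\Lambda_\rho-\Lambda_{\rho y'}\big(3Q-\tfrac29d_2\big).$$
Both expressions are affine in $d$. By Observation 4.10(1), the signature is therefore a fixed vector plus $(\gamma_1w_1+\gamma_2w_2,\ \gamma_3w_2)$, where
$$(\gamma_1,\gamma_2,\gamma_3)=\tfrac29Q^{1-q^3}(\Lambda_y,\Lambda_{y'},\Lambda_{\rho y'}),\qquad
(w_1,w_2)=\sum_{i=0}^LM\theta_i\sum_{j=0}^{q^3-1}Q^{q^3-1-j}\delta_{(i,j)}.$$

Thus $w_1$ and $w_2$ range independently over the sums $\sum_ic_iM\theta_i$ with integers $0\le c_i<Q^{q^3}=2^{4E}$. We show that these sums include every integer $w$ with $2^{3E}M\le w<2^{4E}M$.

For $i\ge1$, the integer $M\theta_i$ is invertible modulo $2^{e_i}-1$ and divisible by the other factors of $M$. By the Chinese remainder theorem, we can choose $0\le c_i<2^{e_i}$ with
$$\sum_{i\ge1}c_iM\theta_i\equiv w\pmod M.$$
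This sum is at most $L2^{2E}M\le w$. The remaining difference is therefore $c_0M$ for an admissible coefficient $c_0$.

So each of $w_1,w_2$ covers $2M+1$ consecutive integers. Let $(u^\circ,v^\circ)$ be the signature at the midpoint. The smooth numbers $\gamma_i$ are differences of signature entries, so they are integers. The numbers $M\gamma_i$ are also such differences, so $M\gamma_i\le2^m$. ∎

It remains to determine the behaviour modulo the primes dividing $b$. For each of them, exactly one summand in (3) survives.

**Lemma 4.13.** *For any data, $u$ is even and $v$ is odd. Each of $3,5,7,31$ divides $v$ but not $u$.*

*Proof.* Every $3$-link meets one or two hubs, and every $5$-link meets exactly one.

*Modulo $3$ or $5$.* A hub in $J$ gives an anchor factor $15$. If $J$ contains no hub, an ordinary terminal in $J$ gives such a factor. Only $J=\emptyset$ remains. Its factors are $2$, $7$, $31$ and the numbers $2^{e_i}-1$, all nonzero modulo the prime.

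*Modulo $7$ or $31$.* A hub outside $J$ gives anchor factors $7$ and $31$. So $J$ must contain every hub, and the conflicts then exclude all ordinary terminals. The factors for this set are $1,2,3,15$ and the numbers $2^{e_i}-1$, again all nonzero.

In both cases the surviving set omits $\rho$, so it contributes to $u$.

*Modulo $2$.* The private variables force $J$ to contain every ordinary terminal. The conflicts then exclude all hubs. Hubs have no private variables, and each link contributes $2^e-1$ for some $e\ge1$. This set has odd weight and contains $\rho$, so it contributes to $v$. ∎

*Proof of Theorem 4.6.* Apply $P$ to each of these gadgets, which raises the size to $m$. Let $(\bar u,\bar v)=P(u^\circ,v^\circ)$. By Lemma 4.13, both entries are coprime to $b$.

Put $\Gamma=2^m/M=2^{O(m/\log m)}$. Choose $C_1$ so that $2^t\ge6\Gamma^2$ and $t$ bounds the number of shared variables. The smooth integer $\gamma_1\gamma_3$ is at most $2^t$, so it divides $b^t$.

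Given $(u,v)$ as in the theorem, let $(x,y)=P^{-1}(u-\bar u,v-\bar v)$. Then $x$ and $y$ are multiples of $b^t$, and
$$|x|,|y|\le3\cdot2^{m-t}\le M/(2\Gamma).$$
Hence $z_2=y/\gamma_3$ and $z_1=(x-\gamma_2z_2)/\gamma_1$ are integers in $[-M,M]$. Lemma 4.12 supplies the required data. ∎

## 5 Conclusion and Open Problems

For almost all $k$, the shortest CNF and the shortest DNF with exactly $k$ solutions have length $\log k+\Theta(\log k/\log\log k)$. Monotone formulas achieve the upper bound. For large $k$, so do monotone CNFs with at most two occurrences per variable. Three questions remain.

1. Is the constant $1$ in the second-order term of the lower bound sharp?
2. Is every large $k$ the count of a DNF with at most two occurrences per variable? The variables introduced in Observation 4.8 occur many times.
3. Is $67$ the largest integer that is not the number of edge covers of a simple bipartite graph? We have not computed the threshold in our proof, and it is far beyond the reach of exhaustive search.

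## A Deferred Proofs

### A.1 Proof of Observation 4.1

Let $R$ have $\omega$ distinct prime factors. By inclusion–exclusion, the number of terms coprime to $R$ among $x$ consecutive terms is at least
$$x\prod_{p\mid R}(1-1/p)-2^\omega\ge x2^{-\omega}-2^\omega.$$
This is positive when $x>4^\omega$. Finally, $4^\omega=O(R^{1/10})$, because $4\le p^{1/10}$ for all but finitely many primes $p$. ∎

### A.2 Proof of Observation 4.10

For each address $a$, choose $\xi_a\in[0,Q-1]^2$ independently and uniformly. Put the pairs $(a,\xi_a)$ and $(a,\ \delta_a+(2Q,2Q)-\xi_a)$ into $X$. The second digit pair lies in $[Q+1,3Q-1]^2$, so the two are distinct and the first condition holds.

For fixed $d$, the events $(a,d)\in X$ are independent, and each has probability at most $Q^{-2}$. For $|I|<4$ it follows that
$$\Pr[n_{I,d}\ge r_I]\le\binom{\nu_I}{r_I}Q^{-2r_I}\le\Big(\frac{3\nu_I}{r_IQ^2}\Big)^{r_I}\le2^{-r_I}.$$
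Here $r_I\ge q/Q^2\ge m^{1/10}$, and there are $O(m^2)$ pairs $(I,d)$. By the union bound, the second condition holds with positive probability for large $m$. ∎
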